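# A short proof of signal recovery from the phaseless periodic short-time Fourier transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bendory, Cheng and Edidin showed that fewer than $4N$ magnitudes of the periodic short-time Fourier transform (STFT) determine a generic signal $x\in\mathbb C^N$ when the window $w\in\mathbb C^W$ is known, and that fewer than $4N+2W$ determine both signal and window. We give a shorter, self-contained proof. It adapts Connelly's stress-matrix criterion, which we verify at one explicit signal, a comb. The proof also needs fewer measurements: $2N$ for a known window, which is optimal, and fewer than $2N+2W$ in the blind case. In the blind case we assume $2W-1\le N$, as the original argument does implicitly.

## 1. Introduction

The periodic STFT of a signal $x\in\mathbb C^N$, with window $w\in\mathbb C^W$ and step $L$, is the array
$$
Y_{m,r}(x,w)=\sum_{n=0}^{N-1}x[n]\,w[rL-n]\,e^{-2\pi\iota nm/N},\qquad 0\le m<N,\quad 0\le r<R. \tag{1.1}
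$$
Indices are read modulo $N$, the window is padded with zeros, and
$$
\alpha=\gcd(L,N),\qquad R=N/\alpha .
$$

We ask how many of the magnitudes $|Y_{m,r}|$ determine $x$ when $w$ is known, and how many determine $(x,w)$ when it is not. Bendory, Cheng and Edidin [4] gave linear bounds for both problems. Their proof analyzes the components of two incidence varieties, one for each problem. It then runs a recursion from [5], which rests on a uniqueness theorem of Beinert and Plonka [3]. The proof below needs none of these. One rank criterion and one example serve both problems.

Section 2 states the results and compares them with [4]. Section 3 and Appendix A contain the proofs. Appendix B treats a small case in which the bound of [4] fails.

**Motivation.** The magnitudes of (1.1) model ptychography, where the window is an illuminating probe that often has to be estimated along with the specimen; see [4, 5]. The problem also tests how far a structured family of measurements can match a generic one. For a known window, we find that the structure costs no extra measurements.

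**The phase retrieval problem.** Almost every $x\in\mathbb C^N$ is determined up to phase by $|Ax|$ when $A$ is a generic matrix with $2N$ rows [1, 10]. Xu [12, Theorem 1.2] proved that, for $N\ge2$, no matrix with fewer rows has this property. We use his theorem only to discuss sharpness. Generic uniqueness for the non-periodic STFT is treated in [11] for a known window and in [5] for an unknown one.

Our method comes from the global rigidity of frameworks. Proposition 3.3 is a Hermitian version of Connelly's criterion [6]; see also [8]. Certifying it by a single example follows Connelly and Whiteley [7], and comparing two measurement maps through their stresses is in the spirit of [9]. In the blind case we keep three ideas from [4, 5]: the ambiguity group, the quadratic relation between three consecutive sections, and the elimination of root flips by special examples.

## 2. Main results

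We start with a known window.

**Theorem 2.1 (Known window).** *Let $\alpha<W\le N$ and $R\ge3$. For a generic known window $w\in\mathbb C^W$, a generic $x\in\mathbb C^N$ is determined up to a global phase by the $2N$ measurements*
$$
|Y_{m,r}(x,w)|,\qquad 0\le m<2\alpha,\quad 0\le r<R .
$$

**Remark 2.2.** *Generic* means outside the zero set of a nonzero polynomial in the real and imaginary parts of the entries. Only the true signal and window are assumed generic. Competing solutions are arbitrary.

The number of measurements in [4, Theorem 2.1] is
$$
M_1=2(2W-1)+\Big\lceil\tfrac{(4\alpha-1)(N-W-\alpha)}{\alpha}\Big\rceil
=2N+(2\alpha-1)(R-2)+\lceil W/\alpha\rceil-3 .
$$
Under our hypotheses $M_1\ge2N$. These hypotheses are not written in [4], but they are necessary. If $R\le2$, then $M_1<2N$, which is too few by [12]. If $W\le\alpha$, the sections do not overlap and can be rotated independently, whether or not the window is known. Thus Theorem 2.1 gives the known-window theorem of [4] in every case where it is true.

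We next allow the window to be unknown.

**Theorem 2.3 (Unknown window).** *Let $\alpha<W\le N-2\alpha$ and $2W-1\le N$. A generic pair $(x,w)\in\mathbb C^N\times\mathbb C^W$ is determined, up to the ambiguity group $G$ of Section 3.3.1, by*
$$
2N+2W-2\alpha
$$
*phaseless periodic STFT measurements.*

This is one more than the real dimension of the space of $G$-orbits. The number of measurements in [4, Theorem 2.4] is
$$
M_2=3(2W-1)+\Big\lceil\tfrac{(4\alpha-1)(N-W-2\alpha)}{\alpha}\Big\rceil
=(2N+2W-2\alpha)+(2\alpha-1)(R-3)+\lceil W/\alpha\rceil-4 .
$$

**Remark 2.4 (Range of parameters).** The proof in [4] reads $2W-1$ distinct frequencies from a single section, so it presupposes $2W-1\le N$. In this range, Theorem 2.3 gives the blind theorem of [4] in every case where it is true. Indeed, $W>\alpha$ forces $R\ge3$, and there are two possibilities.

- If $R=3$, then $\lceil W/\alpha\rceil=2$. So $M_2$ is smaller than the dimension of the orbit space, and recovery is impossible.
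- If $R\ge4$, then $W\le N-2\alpha$. Our count is at most $M_2$ unless $(N,W,\alpha)=(4,2,1)$. In that case we use ten measurements, and Appendix B shows that $M_2=9$ do not suffice.

Some upper bound on $W$ is needed: for $W=N$, the pairs $(x,w)$ and $(\bar w,\bar x)$ have the same measurements (compare [5, Proposition III.4]). For $(N+1)/2<W<N$, the blind statement is proved neither in [4] nor here. If frequencies off the grid are allowed, our proof works without the hypothesis $2W-1\le N$.

The idea of the proofs is as follows. The $2N$ intensities depend on only $2N-1$ real parameters, so they satisfy a polynomial relation. Differentiating it gives a Hermitian matrix that is computed from the data and annihilates $x$. It remains to see that its kernel is a line, and this can be checked on one example. In the blind case, two sections leave finitely many candidate windows, and the same matrix tells them apart.

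## 3. Proofs

### 3.1. Preliminaries

#### 3.1.1. Notation

Put $\zeta=e^{2\pi\iota/N}$ and $Z_d=\{\zeta^m:0\le m<2d\}$. The $j$-th *section* of $(x,w)$ is the polynomial
$$
y_j(z)=\sum_{n=0}^{W-1}y_j[n]z^n,\qquad y_j[n]=x[j\alpha-n]\,w[n]. \tag{3.1}
$$
The shifts $rL$ run through the multiples of $\alpha$ modulo $N$, and $|Y_{m,r}|=|y_j(\zeta^m)|$ when $rL\equiv j\alpha$.

All exceptional sets below are semialgebraic, by the Tarski–Seidenberg theorem. Such a set either has interior or lies in the zero set of a nonzero polynomial. Hence "generic" and "almost every" are interchangeable, and Fubini's theorem applies.

#### 3.1.2. A criterion for generic recovery

Let $K\ge2$ and $A\in\mathbb C^{2K\times K}$. For $v\in\mathbb C^K$ and $\omega\in\mathbb R^{2K}$, put
$$
F_A(v)=|Av|^2\in\mathbb R^{2K},\qquad \Omega_A(\omega)=A^*\operatorname{diag}(\omega)A,
$$
so that $\omega\cdot F_A(v)=v^*\Omega_A(\omega)v$. Let $J_A(v)$ be the real $2K\times2K$ Jacobian matrix of $F_A$. It is always singular, because $F_A$ is invariant under a global phase. Call $\omega$ a *stress* of $v$ if $\omega^TJ_A(v)=0$, or equivalently if $\Omega_A(\omega)v=0$.

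**Definition 3.1.** A vector $v$ is a *test vector* for $A$ if $J_A(v)$ has rank $2K-1$ and $\ker\Omega_A(\omega)=\mathbb Cv$ for some $\omega$.

The stresses of a test vector form a line, so any nonzero stress may serve as $\omega$.

**Lemma 3.2.** *Let $A$ depend polynomially on real parameters, and suppose it has a test vector for one value of them. Then, for generic parameters, a generic $v$ is a test vector.*

*Proof.* Each row $\nu$ of the adjugate of $J_A(v)$ is a stress of $v$, and it is polynomial in $v$ and the parameters. At the given test vector some row $\nu$ is nonzero, so some minor of $\Omega_A(\nu)$ of order $K-1$ is nonzero. This minor is therefore nonzero generically. Wherever it is nonzero, we have $\nu\ne0$, so $J_A(v)$ has rank $2K-1$, and $\ker\Omega_A(\nu)=\mathbb Cv$. ∎

**Proposition 3.3.** *If $A$ has a test vector, then $F_A(v)$ determines a generic $v$ up to a global phase.*

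*Proof.* The $2K$ coordinates of $F_A$ are algebraically dependent, since their Jacobian is everywhere singular. Let $H\neq0$ be a real polynomial of least degree with $H\circ F_A=0$. By the chain rule,
$$
\Omega_A\big(\nabla H(F_A(v))\big)\,v=0\qquad\text{for every }v. \tag{3.2}
$$
By minimality of the degree, $\nabla H\circ F_A$ is not identically zero. So, by Lemma 3.2, the matrix in (3.2) has kernel $\mathbb Cv$ for generic $v$.

If $F_A(v')=F_A(v)$, then (3.2) applied to $v'$ shows that the same matrix annihilates $v'$. Hence $v'=cv$, and $|c|=1$ because $F_A(v)\ne0$. ∎

#### 3.1.3. The example

Both theorems use the following computation.

**Lemma 3.4.** *Let $1\le d<N/2$. There is $\epsilon_d\in\mathbb C^*$ such that the $2d$ intensities $|P(z)|^2$, $z\in Z_d$, of*
$$
P(z)=\epsilon_d\,a+u_1z+\dots+u_{d-1}z^{d-1}+b\,z^d
$$
*have the following properties as functions of $(a,u,b)\in\mathbb C^{d+1}$.*

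1. *For some $\gamma,\gamma'>0$, a real linear combination of them equals*
$$
|b|^2-|a|^2+\gamma|a-b|^2+\gamma'\|u\|^2 . \tag{3.3}
$$
2. *There is a real $\theta\ne0$ such that, if their derivatives at $(1,0,1)$ vanish in a direction $(\dot a,\dot u,\dot b)$, then $\dot b-\dot a=\iota\theta\operatorname{Re}\dot b$. If moreover $\operatorname{Re}\dot b=0$, then $\dot u=0$.*

*Proof.* Write $\epsilon=\epsilon_d$. On the unit circle $|P|^2=\sum_{|k|\le d}C_kz^k$, where
$$
C_0=|\epsilon|^2|a|^2+\|u\|^2+|b|^2,\qquad C_d=\bar\epsilon\,\bar ab .
$$
The Laurent polynomials of this shape that vanish on $Z_d$ are the multiples of $z^{-d}\prod_{m=0}^{2d-1}(z-\zeta^m)$. By the $q$-binomial theorem, the constant term of this product has modulus
$$
\prod_{i=1}^d\frac{|1-\zeta^{d+i}|}{|1-\zeta^i|}\ne0 .
$$
Let $\sum Q_kz^k$ be the multiple with $Q_0=1$, and note that $Q_d\ne0$. Each functional $C_k-Q_kC_0$ vanishes on it, and is therefore a complex linear combination of the intensities.

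Put $\beta=Q_d/\bar\epsilon$ and $\rho=1/(1+|\epsilon|^2)$. Fix $0<|\epsilon|<\min(1,|Q_d|)$, so that $\frac12<\rho<1<|\beta|$. Choose the argument of $\epsilon$ so that $\operatorname{Re}\beta=\rho$. Then $\operatorname{Im}\beta\neq0$. The function
$$
\Gamma=(C_d-Q_dC_0)/\bar\epsilon=\bar ab-\beta C_0
$$
is a linear combination of the intensities, and
$$
-2\operatorname{Re}\Gamma=(2\rho-1)(|b|^2-|a|^2)+|a-b|^2+2\rho\|u\|^2 .
$$
This proves (1).

For (2), differentiating (3.3) gives $\operatorname{Re}\dot a=\operatorname{Re}\dot b$, so $\dot C_0=2\operatorname{Re}\dot b/\rho$. Now $\operatorname{Im}\dot\Gamma=0$ gives the first assertion, with $\theta=2\operatorname{Im}\beta/\rho$. If $\operatorname{Re}\dot b=0$, then $\dot C_0=0$, and hence
$$
0=\dot C_k=\bar\epsilon\,\dot u_k+\overline{\dot u_{d-k}}\qquad(0<k<d).
$$
Thus $\|\dot u\|=|\epsilon|\,\|\dot u\|$, and $\dot u=0$. ∎

### 3.2. Proof of Theorem 2.1

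The squared measurements are $F_A(x)$ for a $2N\times N$ matrix $A$ that is linear in $w$. By Lemma 3.2 and Proposition 3.3, one window with one test vector is enough. Take
$$
w[0]=\epsilon_\alpha,\qquad w[1]=\dots=w[\alpha]=1,\qquad w[n]=0\quad(n>\alpha). \tag{3.4}
$$
Then $y_j$ is the polynomial $P$ of Lemma 3.4, with $d=\alpha$, $a=x[j\alpha]$, $b=x[(j-1)\alpha]$ and $u_n=x[j\alpha-n]$. Let $v$ be the comb that equals $1$ at the multiples of $\alpha$ and $0$ elsewhere.

Add the forms (3.3) over all $j$ modulo $R$. The terms $|b|^2-|a|^2$ cancel, leaving a sum of squares that vanishes exactly on $\mathbb Cv$. Hence $\ker\Omega_A(\omega)=\mathbb Cv$ for some $\omega$.

Now suppose $J_A(v)\dot x=0$. By Lemma 3.4(2), the entries $\dot x[j\alpha]$ have a common real part $\delta$, and $\dot x[(j-1)\alpha]-\dot x[j\alpha]=\iota\theta\delta$. Summing over $j$ gives $\delta=0$. So these entries are equal and purely imaginary, and by the same lemma all other entries vanish. Thus $\ker J_A(v)=\iota\mathbb Rv$, and $v$ is a test vector. ∎

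### 3.3. Proof of Theorem 2.3

Write $N-W+1=s\alpha+d$ with $1\le d\le\alpha$. The hypotheses give $2\le s\le R-2$. We measure

- $|y_0|$ and $|y_1|$ at $2W-1$ distinct $N$-th roots of unity;
- $|y_2|,\dots,|y_s|$ on $Z_\alpha$;
- $|y_{s+1}|$ on $Z_d$.

The total is $2(2W-1)+2\alpha(s-1)+2d=2N+2W-2\alpha$.

#### 3.3.1. The group of ambiguities

The group $G$ consists of the maps
$$
x[n]\mapsto c\,\mu^n\lambda[n]\,x[n],\qquad w[n]\mapsto\mu^n\lambda[-n]^{-1}w[n], \tag{3.5}
$$
where $|c|=1$, $\mu^N=1$, and $\lambda:\mathbb Z\to\mathbb C^*$ has period $\alpha$. Such a map multiplies $y_j$ by $c\mu^{j\alpha}$, so it preserves the measurements.

These are the transformations of [4, Proposition 3.4]. The common rotation used there corresponds to $c=e^{2\iota\phi}$, $\mu=1$, $\lambda=e^{-\iota\phi}$. The action of the $R$-th root of unity $\mu^\alpha$ corresponds to $c=1$, $\lambda[n]=\mu^{-(n\bmod\alpha)}$.

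#### 3.3.2. Step 1. Relaxing periodicity

Allow all sequences $x:\mathbb Z\to\mathbb C$ with $x[n+N]=\tau x[n]$ for some $\tau\in\mathbb C^*$, and define sections by (3.1). A pair $(x,w)$ then has coordinates $(\xi,t,\tau,w)$, where
$$
\xi=(x[1-W],\dots,x[\alpha]),\qquad t=(x[\alpha+1],\dots,x[N-W]).
$$
The map (3.5) now makes sense for every $\mu\in\mathbb C^*$, and it multiplies $\tau$ by $\mu^N$. We will prove:

> $(*)$ For generic $(\xi,t,\tau,w)$, the measurements together with $|\tau|$ determine the pair up to a map (3.5) with $|\mu|=1$.

This implies the theorem. The exceptional set in $(*)$ is invariant under all the maps (3.5), and these carry the slice $\tau=1$ linearly onto every other slice. By Fubini's theorem, the exceptional set therefore meets the slice $\tau=1$ in a null set. Finally, a map (3.5) between two periodic pairs with $x\ne0$ has $\mu^N=1$, so it lies in $G$.

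#### 3.3.3. Step 2. Two sections leave finitely many candidates

The sections $y_0,y_1$ depend only on $(\xi,w)$. Conversely, any two polynomials of degree $W-1$ with nonzero coefficients arise from a pair $(\xi,w)$, which is unique up to the action of $\lambda$. Indeed, the nonzero values $w[0],\dots,w[\alpha-1]$ may be chosen freely, and then
$$
w[n+\alpha]=w[n]\,\frac{y_1[n+\alpha]}{y_0[n]},\qquad \xi[j\alpha-n]=\frac{y_j[n]}{w[n]}\quad(j=0,1).
$$

Factor the two sections as
$$
y_j(z)=\prod_{i=1}^{W-1}(g_{ji}+h_{ji}z),\qquad j=0,1.
$$
Both $(g,h)$ and $(\xi,w)$ parametrize all pairs with nonzero coefficients by polynomial maps. So genericity of a property of $(y_0,y_1)$ may be checked in the variables $(g,h)$.

A *flip* $(y_0',y_1')$ is obtained by replacing some of the factors $g+hz$ by $\bar h+\bar gz$. Generically all flips have nonzero coefficients, as one sees by taking $g$ and $h$ positive. For each flip, fix a pair $(\xi',w')$ that produces it, and call this pair a *candidate*. For the empty flip take $(\xi,w)$ itself.

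On the unit circle, $z^{W-1}|y_j(z)|^2$ equals the polynomial $\prod_i(g_{ji}+h_{ji}z)(\bar h_{ji}+\bar g_{ji}z)$, which is determined by $2W-1$ values. By unique factorization, sections $0$ and $1$ of any competing solution form a flip, up to two unimodular constants. This is the classical description of one-dimensional ambiguities [2].

A map (3.5) with $|\mu|=1$ removes both constants and adjusts $\lambda$. We may therefore assume that the competitor is $(\xi',t',\tau',w')$, where $(\xi',w')$ is a candidate.

#### 3.3.4. Step 3. The remaining sections

Let $v=(\sigma,t,\tau)\in\mathbb C^K$, where $K=N-W-\alpha+2$. Regard the concatenation $(\sigma\xi,\,t,\,\tau\xi)$ as the values $x[1-W],\dots,x[N+\alpha]$. Let $A=A(\xi,w)$ be the matrix for which $Av$ lists $\sigma$, $\tau$, and the values of $y_2,\dots,y_{s+1}$ at the measured points. It has $2+2\alpha(s-1)+2d=2K$ rows. With $A'=A(\xi',w')$, the competitor satisfies
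$$
F_{A'}(1,t',\tau')=F_A(1,t,\tau). \tag{3.6}
$$

We claim that $A$ has a test vector for generic $(\xi,w)$. By Lemma 3.2, one example is enough. Take the window (3.4), put
$$
\xi[\alpha]=1,\qquad \xi[1-W]=\epsilon_d/w[\alpha-d],
$$
and let the other entries of $\xi$ vanish. Index $v$ by $\alpha,\dots,s\alpha+d$, and call $\alpha,2\alpha,\dots,s\alpha,s\alpha+d$ the *nodes*. Then $y_2,\dots,y_s$ and $z^{d-\alpha}y_{s+1}$ are the polynomials $P$ of Lemma 3.4, of degrees $\alpha,\dots,\alpha,d$. In each of them, $b$ and $a$ are the values of $v$ at two consecutive nodes. Let $v_0$ equal $1$ at the nodes and $0$ elsewhere.

Add the forms (3.3) and subtract $|\sigma|^2-|\tau|^2$. The result is a combination of the coordinates of $F_A$, and it is a sum of squares vanishing exactly on $\mathbb Cv_0$.

If $J_A(v_0)\dot v=0$, the coordinate $|\sigma|^2$ gives $\operatorname{Re}\dot\sigma=0$. Applying Lemma 3.4(2) from node to node gives $\dot v=\dot\sigma v_0\in\iota\mathbb Rv_0$. So $v_0$ is a test vector, which proves the claim.

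The last ingredient is proved in Appendix A.

**Proposition 3.5.** *For generic $(\xi,w)$ and every candidate coming from a nonempty flip, the set of $v$ with $F_A(v)\in F_{A'}(\mathbb C^K)$ is null.*

The exceptional sets in Propositions 3.3 and 3.5 are invariant under nonzero complex scalars, so a generic vector $(1,t,\tau)$ avoids them. By Proposition 3.5, the candidate in (3.6) is $(\xi,w)$. Proposition 3.3 then gives $(1,t',\tau')=(1,t,\tau)$. This proves $(*)$ and Theorem 2.3. ∎

## Appendix A. Proof of Proposition 3.5

We first show that two matrices whose measurements match on a set of positive measure have the same least-squares residuals.

**Lemma A.1.** *Let $A,A'\in\mathbb C^{2K\times K}$ be injective, with the same nonzero row $\ell$ in the same position. Suppose that $A$ has a test vector and that $U=\{v:F_A(v)\in F_{A'}(\mathbb C^K)\}$ has positive measure. Then, for every $\omega$ with nonnegative entries,*
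$$
\min_{\ell v=1}\omega\cdot F_A(v)=\min_{\ell v=1}\omega\cdot F_{A'}(v).
$$

*Proof.* Choose an irreducible real polynomial $H$ with $H\circ F_{A'}=0$. Then $H\circ F_A$ vanishes on $U$, hence identically. Since $J_A$ has generic rank $2K-1$, the relations among the coordinates of $F_A$ form a prime ideal of height one. So $H$ generates this ideal, and it can serve as the polynomial $H$ in Proposition 3.3.

For generic $v\in U$, the vector $\nabla H(F_A(v))$ spans the stresses of $v$. By (3.2) for $A'$, it makes $\Omega_{A'}$ singular. Thus, for each row $\nu(v)$ of the adjugate of $J_A(v)$, the polynomial $\det\Omega_{A'}(\nu(v))$ vanishes almost everywhere on $U$, and so vanishes identically. It follows that, for all $u$ and $\omega$,
$$
\operatorname{rank}J_A(u)=2K-1\ \text{ and }\ \Omega_A(\omega)u=0\quad\Longrightarrow\quad\det\Omega_{A'}(\omega)=0. \tag{A.1}
$$

Put $u(\omega)=\operatorname{adj}(\Omega_A(\omega))\,\ell^*$, a polynomial in $\omega$. By Lemma 3.2 there is a test vector $v_0$ with $\ell v_0\ne0$. At a nonzero stress of $v_0$, the vector $u(\omega)$ is a nonzero multiple of $v_0$. Hence $J_A(u(\omega))$ has rank $2K-1$ for generic $\omega$.

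Take such an $\omega$ with positive entries, so that $\Omega_A(\omega)$ and $\Omega_{A'}(\omega)$ are positive definite. The minimum for $A$ is
$$
\kappa=1/\big(\ell\,\Omega_A(\omega)^{-1}\ell^*\big).
$$
It is the only number for which $\Omega_A(\omega)-\kappa\ell^*\ell$ is singular, and this matrix annihilates $u(\omega)$. Subtracting $\kappa\ell^*\ell$ just changes one entry of $\omega$, so (A.1) shows that $\Omega_{A'}(\omega)-\kappa\ell^*\ell$ is singular too. Hence $\kappa$ is also the minimum for $A'$.

Any $\omega\ge0$ is a decreasing limit of such weights, and infima commute with decreasing limits. ∎

*Proof of Proposition 3.5.* The matrix of every candidate is injective. Indeed, $A'v=0$ gives $\sigma=\tau=0$. Then $y_2,\dots,y_{s+1}$ vanish in turn, because each is a monomial times a polynomial of degree less than its number of sample points. As $w'$ has no zero entry, $t=0$.

It thus suffices to show that, for each nonempty flip, the conclusion of Lemma A.1 fails generically.

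Take $\ell v=\sigma$, with weight $1$ on the samples of $y_2$ and $0$ elsewhere. When $\sigma=1$, the first $\alpha$ coefficients of $y_2$ vary freely with $t$. By (3.1), the remaining part of $y_2$ is
$$
p(z)=\sum_{n=0}^{W-1-\alpha}\frac{y_1[n]\,y_1[n+\alpha]}{y_0[n]}\,z^{n+\alpha}.
$$
Define $p'$ from the flip in the same way. The conclusion of the lemma reads $E(p)=E(p')$, where
$$
E(p)=\min_{\deg e<\alpha}\ \sum_{z\in Z_\alpha}|e(z)+p(z)|^2 .
$$
This is a positive semidefinite Hermitian form with $E(z^\alpha)>0$. So $E(p)\to\infty$ if $p[\alpha]\to\infty$ while the other coefficients stay bounded.

The equation $E(p)=E(p')$ is rational in the real and imaginary parts of $(g,h)$, so it fails generically if it fails once. Start with all $g_{ji},h_{ji}$ positive.

*Case 1: the $i$-th factor of $y_0$ is flipped.* Let $g_{0i}\to0$. Then $y_0[0]\to0$, while all other denominators in $p$ and $p'$ have positive limits. So $E(p)\to\infty$ and $E(p')$ stays bounded.

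*Case 2: no factor of $y_0$ is flipped, the $i$-th factor of $y_1$ is flipped, and $W>\alpha+1$.* Set $g_{1i}=0$. Then $y_1[0]=0$, whereas $y_1'[0]\,y_1'[\alpha]>0$ because $\alpha\le W-2$. Let $g_{01}\to0$. Now $E(p')\to\infty$ and $E(p)$ stays bounded.

*Case 3: no factor of $y_0$ is flipped, and $W=\alpha+1$.* Here $d=\alpha$. Take instead $\ell v=\tau$, with weight $1$ on the samples of $y_{s+1}$ and $0$ elsewhere. When $\tau=1$, the constant term of this section is
$$
\xi[-\alpha]\,w[0]=y_0[0]\,y_0[\alpha]/y_1[\alpha],
$$
and its other coefficients vary freely with $t$. The minimum is a fixed positive multiple of the squared modulus of this term. The conclusion of the lemma therefore reads $|y_1[\alpha]|=|y_1'[\alpha]|$. This says that $\prod|h_{1i}|=\prod|g_{1i}|$ over the flipped factors, which fails generically. ∎

## Appendix B. The case $(N,W,\alpha)=(4,2,1)$

We show that nine measurements do not suffice here. This is used only in Remark 2.4.

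Put $a_j=|x[j]w[0]|$, $\rho=|w[1]/w[0]|$ and $b_j=\rho a_{j-1}$. On the unit circle,
$$
|y_j(z)|^2=a_j^2+b_j^2+2a_jb_j\operatorname{Re}(e^{\iota\varphi_j}z),
$$
and the nine numbers $(a_j,\rho,\varphi_j)$ are independent invariants of $G$. Each section needs two samples that are not antipodal, since otherwise $\varphi_j$ can be reflected. So we may assume that $y_0$ has three samples and that each other section has two, a quarter turn apart.

Suppose $a_j\neq b_j$ for all $j$, and consider a direction in which the nine measurements are stationary. Section $0$ gives $\dot a_0=\dot b_0=0$. For $j=1,2,3$, eliminating $\dot\varphi_j$ gives
$$
\frac{\dot a_j}{a_j}=\gamma_j\frac{\dot b_j}{b_j},\qquad \gamma_j=-\frac{a_jb_j+\eta_jb_j^2}{a_jb_j+\eta_ja_j^2},
$$
where $\eta_j=\pm\cos\varphi_j\pm\sin\varphi_j$, with signs depending on the samples. Going around the cycle yields
$$
(1+\gamma_3+\gamma_3\gamma_2+\gamma_3\gamma_2\gamma_1)\,\dot\rho=0 .
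$$
Each $\gamma_j$ is a nonconstant function of $\varphi_j$. So for generic $\varphi$ we get $\dot\rho=0$, and then the whole direction vanishes.

For generic $\varphi$, the measurement map is therefore a local diffeomorphism both at $(a_j\equiv1,\ \rho=2,\ \varphi)$ and at $(a_j\equiv2,\ \rho=\frac12,\ \varphi)$. These two points have the same measurements, so uniqueness fails on an open set.
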